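# Exact controllability to trajectories of the Burgers equation by a scalar force: a Fredholm alternative and the case of piecewise constant reference controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscous Burgers equation on an interval, with homogeneous Dirichlet conditions and a control $u(t)$ independent of the space variable. This system is known not to be locally null controllable. We consider trajectories whose force is analytic in time near a closed time interval and whose mass is nonzero at its end. Along them, approximate controllability of the linearization can fail only in finitely many directions. It is equivalent to null controllability of the linearization, and to local exact controllability of the nonlinear equation to the trajectory at a cost linear in the initial error. When there is no external force, these properties hold along every trajectory with a piecewise constant control, except when the control is zero and the state is antisymmetric. They also hold for all but countably many amplitudes of an analytic perturbation of a non-exceptional constant control. Again without external force, every trajectory of a given nonzero constant control can be reached from every initial state in a uniform time.

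**Keywords:** Burgers equation, scalar distributed control, exact controllability to trajectories, non-autonomous parabolic equation, Fredholm alternative.

## 1 Introduction

The Burgers equation is a standard model for the competition between transport and diffusion. The simplest way of acting on it is a force $u(t)$ that is uniform in space, like a pressure gradient. The control is then a single function of time.

Much is known when stronger controls are available. Fursikov and Imanuvilov [6] obtain local exact controllability to trajectories from Carleman estimates, with localized or boundary controls. Shirikyan [16] proves a global version in large time. Chapouly [4] and Marbach [9] prove global results in small time by combining $u(t)$ with two boundary controls and with one, respectively. For $u(t)$ alone, the known results are negative. Marbach [10] shows that the system is not locally null controllable in small time, and Nguyen and Tran [13] extend this to every finite time.

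Sun [18] studies the maximum principle for this system with a prescribed final state. His argument needs the linearization along a trajectory to be controllable. He calls a trajectory non-degenerate if no nonzero adjoint state has zero mean at all times, and infers controllability from this condition. Duality, however, gives only a dense reachable set, and smoothing rules out surjectivity. Two questions remain. Does non-degeneracy imply an exact form of controllability? And which trajectories are non-degenerate?

In this paper, we answer the first question for trajectories with a time-analytic force and nonzero final mass. For them, non-degeneracy is equivalent to null controllability of the linearization, and to local exact controllability to the trajectory with linear cost (Theorem 1). We answer the second question for piecewise constant controls without external force. The only degenerate trajectories are the antisymmetric solutions with $u\equiv0$, and all others are locally exactly reachable (Theorem 2). The rest state studied in [10, 13] is therefore exceptional. In the absence of external force, we also prove a global result for nonzero constant controls (Theorem 3) and a generic result for analytic controls (Theorem 4). The latter is in the spirit of Sontag's finite-dimensional theorem [17].

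To our knowledge, these are the first results on exact controllability to non-stationary trajectories by $u(t)$ alone. The usual Carleman estimates do not apply, because the observation is one spatial average. The moment method [5] does not apply directly, because the coefficients depend on time. The closest positive results concern bilinear heat equations, to which the Cole–Hopf transformation leads. Beauchard and Marbach [3] and Alabau-Boussouira, Cannarsa and Urbani [1] control such equations to eigensolutions. These correspond to steady states here, and for steady states our local result could also be obtained by their method once Lemma 6 is known. A compactness-uniqueness method for null controllability, with applications to nonlocal terms, is developed by Olive [14].

Our main step is to observe the adjoint state along short segments in *imaginary* time. There it solves a Schrödinger equation, and the time dependence is a harmless perturbation of Ingham's inequality [7]. We then show that a high-frequency adjoint state with a small observation would blow up before its final time. Several ingredients are borrowed. Passing from a conservative equation to the heat equation is a classical idea, see [12]. Propagation of smallness in time is used in [19], the Dirichlet quotient comes from [2], and the final nonlinear iteration follows [1, 8, 11].

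The paper is arranged as follows. Section 2 formulates the problem. Section 3 proves the Fredholm alternative. Sections 4 and 5 treat constant and generic analytic reference controls. Section 6 returns to the maximum principle, and Section 7 concludes.

## 2 Distributed control problem

Let $H=L^2(0,1)$, with norm $\|\cdot\|$, and $H^1=H^1(0,1)$. We write $\langle\varphi,\psi\rangle=\int_0^1\varphi\psi\,dx$, without conjugation for complex functions. Consider

$$y_t-y_{xx}+yy_x=f(t,x)+u(t),\qquad y(t,0)=y(t,1)=0,\qquad y(0)=y_0, \tag{1}$$

with real data $y_0\in H$, $f\in L^2(0,T;H)$, $u\in L^2(0,T)$. Any viscosity $\nu>0$ reduces to this case by $y=\nu\tilde y(\nu t,x)$. The unique weak solution belongs to $C([0,T];H)\cap L^2(0,T;H_0^1)$.

Fix a trajectory $(y^*,u^*)$, and denote its mass by $m(t)=\int_0^1y^*(t,x)\,dx$. The linearized and adjoint systems are

$$d_t-d_{xx}+(y^*d)_x=v(t),\qquad d(t,0)=d(t,1)=0, \tag{2}$$

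$$z_t+z_{xx}+y^*z_x=0,\qquad z(t,0)=z(t,1)=0. \tag{3}$$

On $[a,b]\subset[0,T]$ they satisfy

$$\langle d(b),z(b)\rangle-\langle d(a),z(a)\rangle=\int_a^b v(t)\int_0^1z(t,x)\,dx\,dt. \tag{4}$$

Let $\mathcal N(a,b)$ be the space of solutions of (3) on $[a,b]$ with $z(b)\in H$ and $\int_0^1z\,dx\equiv0$. The trajectory is *non-degenerate* on $[a,b]$ if $\mathcal N(a,b)=\{0\}$. By (4), this is equivalent to approximate controllability of (2). We call (2) *null controllable* on $[a,b]$ if every $d(a)\in H$ is steered to $d(b)=0$ by some $v\in L^\infty(a,b)$.

**Definition.** The trajectory $y^*$ is *locally reachable with linear cost* on $[a,b]$ if there are $\varepsilon,C>0$ with the following property. Whenever $\|y(a)-y^*(a)\|\le\varepsilon$, some control $u=u^*+v$ gives
$$y(b)=y^*(b),\qquad \|v\|_{L^\infty(a,b)}\le C\|y(a)-y^*(a)\|.$$

The difference $Y=y-y^*$ solves (2) with the additional term $YY_x$ on the left. Let $d$ solve (2) with $d(a)=Y(a)$, and put $E=\|Y(a)\|+\|v\|_{L^2(a,b)}$. Then

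$$\sup_{[a,b]}\|Y\|+\|Y_x\|_{L^2(a,b;H)}\le CE,\qquad \sup_{[a,b]}\|Y-d\|\le CE^2. \tag{5}$$

The first bound is the energy estimate, since $\langle YY_x,Y\rangle=0$. The second is the energy estimate for $Y-d$, whose source is $-(Y^2/2)_x$, together with $\|Y^2\|\le\|Y\|\|Y_x\|$. The constant depends only on upper bounds for $b-a$ and $\|y^*\|_{L^2(a,b;L^\infty)}$. Taking $v=0$ outside $[a,b]$, we see that null controllability and local reachability pass to larger intervals.

**Lemma 1.** *If some $z\in\mathcal N(a,b)$ has $z(a)\ne0$, then on $[a,b]$ system (2) is not null controllable and $y^*$ is not locally reachable with linear cost.*

*Proof.* Take $d(a)=Y(a)=\epsilon z(a)$. By (4), $\langle d(b),z(b)\rangle=\epsilon\|z(a)\|^2$ for every $v$. This excludes $d(b)=0$. It also excludes $\|d(b)\|=O(\epsilon^2)$, which by (5) would follow from $Y(b)=0$ and $\|v\|_{L^\infty}=O(\epsilon)$. □

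We now make the Cole–Hopf transformation. Let $A=-\partial_x^2$ with Neumann conditions. Its eigenfunctions are $e_0=1$ and $e_k=\sqrt2\cos k\pi x$. Put
$$V(t,x)=\frac12\int_0^x\bigl(f(t,\xi)+u^*(t)\bigr)\,d\xi.$$
Then $y^*=-2w_x/w$, where $w\in C([0,T];H^1)$ is the positive solution of

$$w'=-(A+V)w,\qquad w(0,x)=\exp\Bigl(-\frac12\int_0^xy^*(0,\xi)\,d\xi\Bigr). \tag{6}$$

In particular, $w(t,1)=e^{-m(t)/2}w(t,0)$. The adjoint of (6), solved backward in time, is

$$p'=(A+V)p. \tag{7}$$

The quantity $\langle w,p\rangle$ is constant in time. If it is zero, then $z=\int_0^xwp\,d\xi$ solves (3), because
$$z_t=w_xp-wp_x=-(z_{xx}+y^*z_x).$$
Every final datum in $H_0^1$ is of this form. Hence every solution of (3) arises in this way before its final time. Moreover, $\int_0^1z\,dx=-\Phi(t)$, where

$$\Phi(t)=\langle xw(t),p(t)\rangle,\qquad \Phi'(t)=\bigl[wp\bigr]_{x=0}^{x=1}-2\langle w_x,p\rangle. \tag{8}$$

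The formula for $\Phi'$ holds for every solution of (7). It follows from $\Phi'=\int_0^1x(w_xp-wp_x)_x\,dx$ by two integrations by parts.

## 3 The Fredholm alternative

In this section, $0<a<b<T$, and we assume:

**(H1)** the map $t\mapsto f(t,\cdot)+u^*(t)\in H$ is real analytic in a neighbourhood of $[a,b]$;

**(H2)** $m(b)\ne0$.

Constants may depend on the trajectory, but not on $p$ or on the small parameters $\delta,\eta,\tau$.

### 3.1 The adjoint system in complex time

For $\operatorname{Re}\zeta\ge0$, the operators $e^{-\zeta A}$ are strongly continuous contractions on $H$ and on $H^1$. Multiplication by $V(t)\in H^1$ is bounded on both spaces. By (H1), we can therefore iterate the Duhamel formula along complex segments. This gives an open rectangle $\Omega\subset\mathbb C$ containing $[a,b]$ such that $V$ and $w$ are holomorphic near $\overline\Omega$, with values in $H^1$.

Similarly, for real $s\in\Omega$ and $p(s)\in H$, Picard iteration solves

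$$p(t)=e^{-(s-t)A}p(s)-\int_t^se^{-(\zeta-t)A}V(\zeta)p(\zeta)\,d\zeta \tag{9}$$

and yields

$$\|p(t)\|\le C\|p(s)\|,\qquad t\in\Omega,\ \operatorname{Re}t\le s. \tag{10}$$

The solution is continuous on this set with values in $H$, and with values in $H^1$ if $p(s)\in H^1$. It is holomorphic for $\operatorname{Re}t<s$, with values in the domain of $A$, since $Ap=p'-Vp$. We always extend solutions of (7) in this way. Formula (8) remains valid.

If $p$ vanishes at a real time, it vanishes at all earlier times, and hence everywhere. For a nonzero real solution, we may thus define
$$g(t)=\log\|p(t)\|,\qquad \Lambda(t)=\|p_x(t)\|^2/\|p(t)\|^2.$$
We have $|g'-\Lambda|\le\|V\|_\infty$ and
$$\Lambda'=\frac{2\|(A-\Lambda)p\|^2+2\langle(A-\Lambda)p,Vp\rangle}{\|p\|^2}\ge-\frac12\|V\|_\infty^2.$$
Consequently, for a fixed $C_1$,

$$|g'-\Lambda|\le C_1,\qquad g'(t)\le g'(t')+C_1\quad\text{for }t\le t'. \tag{11}$$

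By (H2) and the positivity of $w$, there is an open disc $D$ centred at $b$, with $\overline D\subset\Omega\cap\{\operatorname{Re}t>a\}$, such that

$$|w(t,0)\pm w(t,1)|\ge c_0>0,\qquad t\in D. \tag{12}$$

### 3.2 Observation in imaginary time

Let $\Pi_\delta$ be the orthogonal projection onto the span of the $e_k$ with $k<1/\delta$.

**Lemma 2.** *There is $\delta_0>0$ such that the following holds for real $s\in D$, $0<\delta\le\delta_0$ and $p(s)\in H^1$. We have $\|\Phi'(s+i\,\cdot)\|_{L^2(0,\delta)}\le C\|p(s)\|$, and*

$$\|p(s)\|\le C\delta^{-1/2}\bigl(\|\Phi'(s+i\,\cdot)\|_{L^2(0,\delta)}+\|\Pi_\delta p(s)\|\bigr), \tag{13}$$

$$\|p(s)\|\le C\sup_{0<\sigma<\delta}|\Phi'(s+i\sigma)|+C\delta^{-1/2}\|p(s-\delta^2)\|. \tag{14}$$

*Proof.* By (9),
$$p(s+i\sigma)=e^{i\sigma A}p(s)+r(\sigma),\qquad r(\sigma)=i\int_0^\sigma e^{i(\sigma-\sigma')A}(Vp)(s+i\sigma')\,d\sigma'.$$
The functions $e^{i\pi^2k^2\sigma}$ are orthogonal on $(0,2/\pi)$. So the traces of $e^{i\sigma A}\varphi$ at $x=0,1$ have $L^2(0,2/\pi)$ norms at most $C\|\varphi\|$. By Minkowski's inequality and (10), the traces of $r$ have $L^2(0,\delta)$ norms at most $C\delta\|p(s)\|$. Also, $\|r(\sigma)\|\le C\delta\|p(s)\|$ and $\|w(s+i\sigma)-w(s)\|_{H^1}\le C\delta$.

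It follows from (8) that $\Phi'(s+i\sigma)$ differs in $L^2(0,\delta)$ by at most $C\delta\|p(s)\|$ from
$$\sum_{k\ge0}\gamma_k\langle p(s),e_k\rangle e^{i\pi^2k^2\sigma},\qquad \gamma_k=\bigl[w(s)e_k\bigr]_0^1-2\langle w_x(s),e_k\rangle.$$
The $\gamma_k$ are bounded, which proves the upper estimate.

The functions $w_x(s)$ lie in a compact subset of $H$, so $\langle w_x(s),e_k\rangle\to0$ uniformly in $s$. By (12), $|\gamma_k|\ge c_0$ for $k\ge1/\delta_0$ if $\delta_0$ is small.

Ingham's inequality [7] states that
$$\int_0^\delta\Bigl|\sum\alpha_ke^{i\omega_k\sigma}\Bigr|^2d\sigma\ge c_\Gamma\,\delta\sum|\alpha_k|^2$$
if the real frequencies $\omega_k$ have gaps at least $\Gamma/\delta$ with $\Gamma>2\pi$. For $k\ge1/\delta$, we may take $\Gamma=2\pi^2$. The terms with $k<1/\delta$ contribute at most $C\|\Pi_\delta p(s)\|$ in $L^2(0,\delta)$. Thus
$$\delta^{1/2}\|(I-\Pi_\delta)p(s)\|\le C\bigl(\|\Phi'(s+i\,\cdot)\|_{L^2(0,\delta)}+\|\Pi_\delta p(s)\|+\delta\|p(s)\|\bigr).$$
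For small $\delta$, this gives (13). Finally, (9) gives
$$e^{-\pi^2}\|\Pi_\delta p(s)\|\le\|e^{-\delta^2A}p(s)\|\le\|p(s-\delta^2)\|+C\delta^2\|p(s)\|.$$
Inserting this into (13) and absorbing the last term proves (14). □

For real $s\in D$ with $s\le b$, let $\mathcal N_s$ be the space of solutions of (7) on $[a,s)$ with $\langle w,p\rangle=0$ and $\Phi\equiv0$. No bound is imposed as $t\uparrow s$.

**Lemma 3.** *The spaces $\mathcal N_s$ are finite-dimensional. Elements of $\mathcal N_b$ extend continuously to $b$ with values in $H$, and $\mathcal N_b$ is isomorphic to $\mathcal N(a,b)$. If $\mathcal N(a,b)=\{0\}$, then $\mathcal N_s=\{0\}$ for all $s\le b$ close to $b$.*

*Proof.* For $p\in\mathcal N_s$, the function $\Phi$ vanishes on $\Omega\cap\{\operatorname{Re}t<s\}$. For real $t<s$ in $D$, Lemma 2 gives
$$\|p(t)\|\le C\|\Pi_{\delta_0}p(t)\|,\qquad \|p(t)\|\le C\|p(t-\delta_0^2)\|.$$
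The first bound proves finite dimensionality, because $p(t)$ determines $p$.

The second bound shows that $p\in\mathcal N_b$ is bounded near $b$. Choose $s_n\uparrow b$ such that $p(s_n)$ converges weakly, and pass to the limit in (9). Then $p$ solves (9) with a datum in $H$ at $b$, so it is continuous up to $b$. Hence $p\mapsto\int_0^xwp\,d\xi$ is the required isomorphism.

For $s<s'$, restriction from $\mathcal N_{s'}$ to $\mathcal N_s$ is injective. The dimensions therefore stabilize as $s\uparrow b$, and the restrictions become bijective. For $s$ close to $b$, every element of $\mathcal N_s$ thus extends to an element of $\mathcal N_b$. □

### 3.3 Observation on short real intervals

We use the two-constants theorem [15] in the following scale-invariant form. There is an absolute $\theta\in(0,1)$ with this property. If $\Psi$ is holomorphic with $|\Psi|\le M$ on $|\zeta-t|<4r$, and $|\Psi|\le\omega$ on $[t-r,t+r]$, then

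$$|\Psi(\zeta)|\le\omega^\theta M^{1-\theta}\quad\text{for }|\zeta-t|\le2r. \tag{15}$$

Put $q=(1+\theta)^{-1/3}$ and $R=1+5/(1-q)$. The next lemma says that high-frequency solutions are observable, whether or not the trajectory is degenerate.

**Lemma 4.** *There is $\delta_1>0$ with the following property. Let $0<\delta\le\delta_1$ and $[s-\delta,s+R\delta]\subset D$. If a nonzero real solution of (7), defined for $t\le s+R\delta$, satisfies $g'(s-\delta)\ge\delta^{-3}$, then*
$$\|p(s)\|\le\exp(\delta^{-3})\,\|\Phi\|_{L^1(s-\delta,s+R\delta)}.$$

*Proof.* Suppose not. Put $\omega=\exp(-\delta^{-3})\|p(s)\|$, which then exceeds the $L^1$ norm above, and let $G=g-\log\omega$. The pair $(t,\eta)=(s,\delta)$ satisfies

$$g'(t-\eta)\ge\eta^{-3},\qquad G(t)\ge\eta^{-3}. \tag{16}$$

We show that (16) is preserved by the step $(t,\eta)\mapsto(t+5\eta,q\eta)$. All times produced by these steps stay below $s+(R-1)\delta$.

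By (11) and (16), $\|p(t-\eta^2)\|\le Ce^{-1/\eta}\|p(t)\|$. For small $\delta_1$, the last term in (14), applied with $(t,\eta)$, can therefore be absorbed.

The primitive $\Psi(\zeta)=\int_t^\zeta\Phi$ is bounded by $\omega$ on $[t-\eta,t+\eta]$. By (10), it is bounded by $C\|p(t+4\eta)\|$ on $|\zeta-t|<4\eta$. From (14), (15) and Cauchy's estimate for $\Phi'=\Psi''$, we obtain
$$\|p(t)\|\le C\eta^{-2}\omega^\theta\|p(t+4\eta)\|^{1-\theta}.$$
Equivalently, $(1-\theta)G(t+4\eta)\ge G(t)-\log(C\eta^{-2})$. Since $G(t)\ge\eta^{-3}$ and $(1-\theta)^{-1}>1+\theta$, for small $\delta_1$ we get
$$G(t+4\eta)\ge(1+\theta)G(t)\ge(q\eta)^{-3}.$$

In particular, $g'\ge\theta\eta^{-4}/4$ somewhere in $(t,t+4\eta)$. By (11), at all times from $t+4\eta$ onward,
$$g'\ge\theta\eta^{-4}/4-C_1\ge(q\eta)^{-3}.$$
So $G$ increases there, and both inequalities (16) hold for the next pair.

By induction, $G$ is unbounded on $[s,s+(R-1)\delta]$. This contradicts the continuity of $p$. □

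**Lemma 5.** *Assume $\mathcal N(a,b)=\{0\}$. There are $\rho_0,\kappa,C>0$ such that, for $b-\rho_0\le\alpha<\beta\le b$ and $\tau=\beta-\alpha$,*

$$\|p(\alpha)\|\le\exp(C\tau^{-\kappa})\,\|\Phi\|_{L^1(\alpha,\beta)} \tag{17}$$

*for every real solution of (7) with $p(\beta)\in H$ and $\langle w,p\rangle=0$.*

*Proof.* By Lemma 3, choose $\rho\in(0,1)$ such that $\{|t-b|\le3\rho\}\subset D$ and $\mathcal N_s=\{0\}$ for $s\in[b-\rho,b]$. Put $J=[b-\rho,b-\rho/2]$ and $\rho_0=\min(\rho/8,\delta_1)$. We may assume $p\ne0$.

*Step 1: a fixed interval.* We claim that

$$\|p(b-\rho)\|\le C\sup_J|\Phi|. \tag{18}$$

Put $t_0=b-3\rho/4$, and fix $\delta\le\delta_1$ with $(R+1)\delta\le\rho/4$. If $g'(t_0)\ge\delta^{-3}$, apply Lemma 4 with $s=t_0+\delta$, and then (10).

Otherwise, normalize $\|p(t_0)\|=1$. By (11), $p(t_0)$ lies in the set
$$\{\varphi:\ \|\varphi\|=1,\ \|\varphi_x\|^2\le\delta^{-3}+C_1\},$$
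which is compact in $H$. The continuous function
$$p(t_0)\mapsto\sup_{[b-\rho,t_0]}|\Phi|+|\langle w,p\rangle|$$
has no zero on this set, because $\mathcal N_{t_0}=\{0\}$. Its minimum is positive, and (18) follows.

*Step 2: the interval $(\alpha,\beta)$.* Now put $t_1=(\alpha+\beta)/2$, $\delta=\tau/(2R+2)$ and $\omega=\|\Phi\|_{L^1(\alpha,\beta)}$. If $g'(t_1)\ge\delta^{-3}$, Lemma 4 with $s=t_1+\delta$ gives (17) for any $\kappa\ge3$. Otherwise, (11) and (18) give
$$\|p(t_1)\|\le\exp(C\tau^{-3})\sup_J|\Phi|.$$

The function $\Psi(\zeta)=\int_\alpha^\zeta\Phi$ is bounded by $\omega$ on $[\alpha,t_1]$, and by $M=C\|p(t_1)\|$ on $\Omega\cap\{\operatorname{Re}\zeta<t_1\}$. If $\omega>M$, then (17) follows from (10), so assume $\omega\le M$. Set
$$r_j=(6/5)^j\tau/10,\qquad I_j=[t_1-5r_j,\,t_1-3r_j],$$
and let $n$ be the first index with $5r_n\ge\rho$. Then $I_0\subset[\alpha,t_1]$, the intervals $I_0,\dots,I_n$ cover $J$, and $n+1\le C\log(1/\tau)$.

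For $j\le n$, the open disc with centre $t_1-4r_j$ and radius $4r_j$ lies in $D\cap\{\operatorname{Re}\zeta<t_1\}$. The concentric closed disc of radius $2r_j$ contains $I_{j+1}$. Applying (15) successively, and then Cauchy's estimate, we find
$$\sup_J|\Phi|\le C\tau^{-1}\omega^\vartheta M^{1-\vartheta},\qquad \vartheta=\theta^{n+1}\ge\tau^{\kappa_1},$$
with a fixed $\kappa_1$. Therefore $\|p(t_1)\|\le\exp(C\tau^{-3-\kappa_1})\,\omega$. With (10), this proves (17). □

### 3.4 Controllability of system (1)

These estimates lead to the main result of the section.

**Theorem 1.** *Assume (H1) and (H2). Then $\mathcal N(a,b)$ is finite-dimensional, and the following are equivalent:*

(i) *$y^*$ is non-degenerate on $[a,b]$;*

(ii) *system (2) is null controllable on $[a,b]$;*

(iii) *$y^*$ is locally reachable with linear cost on $[a,b]$.*

*Proof.* Finite dimensionality is in Lemma 3. By Section 3.1, a nonzero $z\in\mathcal N(a,b)$ has $z(a)\ne0$. So Lemma 1 shows that each of (ii) and (iii) implies (i).

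Assume (i). For $[\alpha,\beta]\subset[b-\rho_0,b]$ and $z(\beta)\in H_0^1$, Lemma 5 gives
$$\|z(\alpha)\|\le K(\tau)\int_\alpha^\beta\Bigl|\int_0^1z\,dx\Bigr|\,dt,\qquad K(\tau)=\exp(C\tau^{-\kappa}).$$
Thus $\int_0^1z\,dx\mapsto-\langle d(\alpha),z(\alpha)\rangle$ is a well-defined bounded functional on a subspace of $L^1(\alpha,\beta)$. By the Hahn–Banach theorem, it is represented by some $v$ with $\|v\|_{L^\infty}\le K(\tau)\|d(\alpha)\|$. By (4), this control gives $d(\beta)=0$. This proves (ii).

For (iii), split $[b-\rho_0,b)$ into consecutive intervals $[s_j,s_{j+1})$, $j\ge0$, with lengths proportional to $(2/3)^{j/\kappa}$. Take $v=0$ before $s_0$. On the $j$th interval, apply to (1) the linear null control just constructed for $d(s_j)=Y(s_j)$. Put $\epsilon_j=\|Y(s_j)\|$. By (5), for a fixed $B$,
$$\|v\|_{L^\infty(s_j,s_{j+1})}\le e^{B(3/2)^j}\epsilon_j,\qquad \epsilon_{j+1}\le e^{B(3/2)^j}\epsilon_j^2.$$
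The numbers $\xi_j=e^{2B(3/2)^j}\epsilon_j$ satisfy $\xi_{j+1}\le\xi_j^2$ and $\xi_0\le C\|Y(a)\|$. If $\xi_0\le1/2$, then $\|v\|_{L^\infty(a,b)}\le\xi_0$ and $\epsilon_j\to0$. By continuity, $Y(b)=0$. □

**Remark 1.** When (i) holds, the constants in (iii) are stable. They can be chosen uniformly for all trajectories with the same $V$ whose Cole–Hopf function, after multiplication by a positive constant, is sufficiently close to $w$ in $\sup_\Omega\|\cdot\|_{H^1}$. Indeed, $w$ enters the estimates through upper bounds, the lower bound for $|\gamma_k|$, and the positive minimum in Step 1 of Lemma 5. All of these survive such a perturbation. The constant in (5) stays bounded by the energy estimate for (1).

## 4 Constant control case

In this section, $f=0$ and $u^*=c$ on an interval $(t_1,t_2)\subset(0,T)$. A state is *antisymmetric* if $y(1-x)=-y(x)$. Equivalently, its Cole–Hopf function is even about $x=1/2$. The symmetry $y(x)\mapsto-y(1-x)$ changes $u$ into $-u$, so we may assume $h=c/2\ge0$.

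Let $\mu_0<\mu_1<\cdots$ be the eigenvalues of $A+hx$, with real orthonormal eigenfunctions $\phi_k$ and $\phi_0>0$. By Sturm–Liouville theory, $\pi^2k^2\le\mu_k\le\pi^2k^2+h$, the $\phi_k$ are uniformly bounded, and $|\phi_k(0)|,|\phi_k(1)|\to\sqrt2$.

Put $X_{nk}=\langle x\phi_n,\phi_k\rangle$. For $n\ne k$,

$$(\mu_k-\mu_n)^2X_{nk}=\bigl[(\mu_k+\mu_n-2hx)\phi_n\phi_k\bigr]_0^1. \tag{19}$$

To see this, let $\zeta=\int_0^x\phi_n\phi_k$. Then $\phi_n\phi_k'-\phi_n'\phi_k=-(\mu_k-\mu_n)\zeta$, and so
$$\bigl((\mu_k+\mu_n-2hx)\phi_n\phi_k+2\phi_n'\phi_k'\bigr)'=-2h\phi_n\phi_k-(\mu_k-\mu_n)^2\zeta.$$
Integration gives (19), since $\int_0^1\zeta=-X_{nk}$.

**Lemma 6.** *For every $h>0$, we have $\inf_{k\ge1}k^2|X_{0k}|>0$.*

*Proof.* Since $\phi_0''=(hx-\mu_0)\phi_0$, the function $\phi_0'$ first decreases and then increases. It vanishes at both ends, so $\phi_0'<0$ on $(0,1)$. In particular, $\phi_0(0)>\phi_0(1)$, and (19) gives $\liminf k^2|X_{0k}|>0$. It remains to show that no $X_{0k}$ vanishes.

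Put $\chi=\phi_0\phi_k$, $\zeta=\int_0^x\chi$, $\Delta=\mu_k-\mu_0$ and $\Sigma=\mu_k+\mu_0$. By (19), it suffices to prove

$$|\Sigma-2h|\,|\chi(1)|<\Sigma\,|\chi(0)|. \tag{20}$$

From $\chi'=2(\phi_0'/\phi_0)\chi-\Delta\zeta$, we get
$$(\chi^2+\Delta\zeta^2)'=4(\phi_0'/\phi_0)\chi^2.$$
This is negative almost everywhere, so $|\chi(x)|<|\chi(0)|$ for $x>0$. This proves (20) if $\Sigma\ge h$.

Let $\Sigma<h$, and put $\xi=\mu_k/h\in(0,1)$. On $[\xi,1]$, we have $hx-\mu_k\ge0$ and $\phi_0''\ge\Delta\phi_0(1)$. With the Neumann condition at $1$, this gives
$$|\phi_k(\xi)|\ge|\phi_k(1)|,\qquad \phi_0(\xi)\ge\bigl(1+\Delta(1-\xi)^2/2\bigr)\phi_0(1).$$
Also, $h^2(1-\xi)^2=(h-\Sigma+\mu_0)^2\ge4\mu_0(h-\Sigma)$. Hence
$$|\chi(0)|>\bigl(1+2\Delta\mu_0(h-\Sigma)/h^2\bigr)|\chi(1)|.$$
Since $|\Sigma-2h|/\Sigma=1+2(h-\Sigma)/\Sigma$, inequality (20) follows once we know that $\mu_0(\mu_k^2-\mu_0^2)\ge h^2$.

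Here $h>\mu_k\ge\pi^2>8$. The numbers $a_j=h^{-2/3}\mu_j$ are the Neumann eigenvalues of $-\partial_s^2+s$ on $(0,h^{1/3})$, an interval longer than $2$. The trial function $e^{-s/2}$ gives $a_0\le5/4$. Neumann bracketing at $s=2$ gives $a_k\ge a_1\ge\min(\pi^2/4,2)=2$. Finally,
$$\int_0^2(s-1)\varphi^2=\int_0^2s(2-s)\varphi\varphi'\ge-\int_0^2\varphi'^2-\frac14\int_0^2\varphi^2,$$
so the same bracketing gives $a_0\ge3/4$. Therefore
$$a_0(a_k^2-a_0^2)\ge\frac34\Bigl(4-\frac{25}{16}\Bigr)>1,$$
as required. □

**Lemma 7.** *Suppose that $c\ne0$ or that $y^*(t_1)$ is not antisymmetric. Then the zeros of $m$ in $(t_1,t_2)$ are isolated, and $\mathcal N(a,b)=\{0\}$ whenever $t_1<a<b<t_2$.*

*Proof.* Move the time origin to the midpoint of $(a,b)$, and let $p$ correspond to an element of $\mathcal N(a,b)$. Write
$$w=\sum w_ne^{-\mu_nt}\phi_n,\qquad p=\sum p_ke^{\mu_kt}\phi_k.$$
Then $w_0>0$, and $|w_n|+|p_n|\le Ce^{-\eta\mu_n}$ for some $\eta>0$. If $c=0$, then $w_n\ne0$ for some odd $n$. In either case, the Dirichlet series $w(t,0)-w(t,1)$ has a nonzero coefficient. This proves the assertion about $m$.

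The series
$$\Phi(t)=\sum_{n,k}w_np_kX_{nk}e^{(\mu_k-\mu_n)t}$$
converges absolutely in a vertical strip and vanishes there. Taking mean values along the imaginary axis gives

$$\sum_{\mu_k-\mu_n=\omega}w_np_kX_{nk}=0\quad\text{for every }\omega\in\mathbb R. \tag{21}$$

*The case $c>0$.* Take $\omega=\mu_k-\mu_0$ with $k\ge1$. Any pair $(n,l)\ne(0,k)$ with $\mu_l-\mu_n=\omega$ has $l>k$ and $\mu_n\ge\mu_{k+1}-\mu_k$. For each $n$, there is at most one such $l$. Since $|X_{nl}|\le1$,
$$|p_k|\le\epsilon_k\sup_{l>k}|p_l|,\qquad \epsilon_k=\frac1{w_0|X_{0k}|}\sum_{\mu_n\ge\mu_{k+1}-\mu_k}|w_n|.$$
The last sum decays exponentially in $k$. By Lemma 6, the $\epsilon_k$ are finite and tend to zero. As $(p_k)$ is bounded, $p_k=0$ for all large $k$. Descending induction gives $p_k=0$ for all $k\ge1$. Finally, $0=\langle w,p\rangle=w_0p_0$.

*The case $c=0$.* Here $\mu_k=\pi^2k^2$. Let $W_e,W_o$ be the parts of the series for $w(t,0)$ with even and odd indices. Define $P_e,P_o$ from $p(t,0)$ in the same way. For odd $k-n$, formula (19) reads
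$$(\mu_k-\mu_n)^2X_{nk}=-2(\mu_k+\mu_n)\phi_n(0)\phi_k(0).$$
Now $k^2-n^2\equiv1\pmod4$ exactly when $k$ is odd and $n$ is even. Likewise, $k^2-n^2\equiv3\pmod4$ exactly when $k$ is even and $n$ is odd. Multiply (21) by $\omega^2e^{\omega t}$, and sum separately over these two classes of $\omega/\pi^2$. We obtain
$$W_eP_o'-W_e'P_o=0,\qquad W_oP_e'-W_o'P_e=0.$$
Neither $W_e$ nor $W_o$ is identically zero. So $P_o$ is a constant multiple of $W_e$, and $P_e$ is a constant multiple of $W_o$. In each pair, the two series have no exponent in common. Hence $P_o=P_e=0$, and $p=0$. □

**Theorem 2.** *Let $f=0$, and let $u^*\in L^2(0,T)$ equal a constant $c$ on $(t_1,t_2)$.*

(i) *If $c\ne0$ or $y^*(t_1)$ is not antisymmetric, then (2) is null controllable and $y^*$ is locally reachable with linear cost on $[t_1,t_2]$, and hence on $[0,T]$.*

(ii) *If $c=0$ and $y^*(t_1)$ is antisymmetric, both properties fail on $[t_1,t_2]$.*

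*In particular, for piecewise constant $u^*$, each property holds on $[0,T]$ if and only if $u^*\not\equiv0$ or $y^*(0)$ is not antisymmetric.*

*Proof.* For (i), use Lemma 7 to choose $[a,b]\subset(t_1,t_2)$ with $m(b)\ne0$, and apply Theorem 1.

For (ii), take $p=e^{4\pi^2t}\cos2\pi x-\gamma$, with the constant $\gamma$ chosen so that $\langle w,p\rangle=0$. Both $w$ and $p$ are even about $1/2$, so $\Phi=\frac12\langle w,p\rangle=0$. The corresponding $z$ has $z(t_1)\ne0$, and Lemma 1 applies. □

For $c\ne0$, the result becomes global in large time.

**Theorem 3.** *Let $f=0$, $c\ne0$ and $\eta>0$. There is $T=T(c,\eta)$ with the following property. For every $y_0\in H$ and every solution $\bar y$ of (1) with control $c$, some control with $\|u-c\|_{L^\infty(0,T)}\le\eta$ steers $y_0$ to $\bar y(T)$ at time $T$. In particular, the steady state associated with $c$ is exactly reachable from every initial state in this time.*

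*Proof.* Theorem 1 and Lemma 7 apply on $[1,2]$ to the steady state $-2\phi_0'/\phi_0$. Its Cole–Hopf function is a multiple of $e^{-\mu_0t}\phi_0$.

For any positive $w(0)$, the coefficients $w_n=\langle w(0),\phi_n\rangle$ satisfy $|w_n|\le C\|w(0)\|_{L^1}\le C'w_0$. Therefore, under the control $c$,
$$w_0^{-1}e^{\mu_0S}w(S+t)\to e^{-\mu_0t}\phi_0\quad\text{in }H^1\text{ as }S\to\infty,$$
uniformly in $t\in\Omega$ and in the initial state.

For large $S$, Remark 1 thus applies to every $\bar y(S+\cdot)$, with uniform constants. If we also drive $y_0$ by the control $c$, then $\|y(S+1)-\bar y(S+1)\|\to0$ uniformly. Fix $S$ large, apply the local control on $[S+1,S+2]$, and take $T=S+2$. □

## 5 Generic analytic control case

Lemma 2 also allows us to continue non-degeneracy analytically in the amplitude of the control.

**Theorem 4.** *Let $f=0$, $y_0\in H$ and $c\in\mathbb R$, where $c\ne0$ or $y_0$ is not antisymmetric. Let $\tilde u\in L^2(0,T)$ be real analytic on some open subinterval. For all real $\lambda$ outside a countable set, the trajectory starting from $y_0$ with control $c+\lambda\tilde u$ is locally reachable with linear cost on $[0,T]$.*

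*Proof.* By Lemma 7, choose $[a,b]$ in the interval of analyticity such that $m(b)\ne0$ for $\lambda=0$. For $\lambda\in\mathbb C$, solve (6) and (7) with $V=(c+\lambda\tilde u)x/2$. The rectangle $\Omega$ can be chosen independently of $\lambda$, and the Picard series are entire in $\lambda$. The set
$$U=\{\lambda\in\mathbb C:\ w_\lambda(b,0)^2\ne w_\lambda(b,1)^2\}$$
contains $0$. Its complement is therefore discrete, and $U$ is connected.

Fix $\delta_*\in(0,2/\pi]$ with $b+i[0,\delta_*]\subset\Omega$. On the complexification of $H$, define
$$S_\lambda:\ p(b)\mapsto\bigl(\Phi(b+i\,\cdot),\ \langle w_\lambda(b),p(b)\rangle\bigr)\in H^1(0,\delta_*)\times\mathbb C.$$

The proof of Lemma 2 does not use that $V$ and $w$ are real. Its upper estimate holds on $(0,\delta_*)$ without (12), locally uniformly in $\lambda$. By density of $H^1$, the operators $S_\lambda$ are locally uniformly bounded. They are holomorphic for the weaker $L^2$ norm on the first component, and hence also in the stated space.

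Estimate (13) at $s=b$ needs (12) only at that point. So for $\lambda\in U$, the operator $S_\lambda$ is bounded below on $\ker\Pi_\delta$ for some $\delta>0$.

The operator $S_0$ is injective. Indeed, if $S_0p(b)=0$, then $\Phi$ vanishes on a boundary segment of $\Omega\cap\{\operatorname{Re}t<b\}$. By reflection, it vanishes identically. Lemma 7, applied to the real and imaginary parts of $p$, gives $p=0$.

Let $Z=\{\lambda\in U:\ker S_\lambda\ne\{0\}\}$. We use the standard analytic Fredholm argument. Given $\lambda_0\in U$, write $H=E_0\oplus E_1$, where $E_0$ is finite-dimensional and $S_{\lambda_0}|_{E_1}$ has a bounded left inverse $L$. For $\lambda$ near $\lambda_0$, the operator $LS_\lambda|_{E_1}$ is invertible, and every element of $\ker S_\lambda$ has the form
$$Q_\lambda\varphi=\varphi-(LS_\lambda|_{E_1})^{-1}LS_\lambda\varphi,\qquad\varphi\in E_0.$$
Thus $\lambda\in Z$ exactly when the holomorphic family $S_\lambda Q_\lambda$ is not injective on $E_0$, that is, when all its maximal minors vanish. So $Z$ is locally a common zero set of holomorphic functions. Since $U$ is connected and $0\notin Z$, the set $Z$ is discrete in $U$.

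For real $\lambda\in U\setminus Z$, hypotheses (H1) and (H2) hold. By Lemma 3, any $p\in\mathcal N_b$ has $p(b)\in\ker S_\lambda$. Hence the trajectory is non-degenerate on $[a,b]$, and Theorem 1 applies. □

## 6 A remark

We indicate how Theorem 1 can replace the surjectivity assumed in [18]. Let $y^\dagger\in L^2(0,T;H)$, $u^\dagger\in L^2(0,T)$ and $\ell_1,\ell_2>0$. Suppose that $(y^*,u^*)$ minimizes
$$\int_0^T\bigl(\ell_1\|y-y^\dagger\|^2+\ell_2|u-u^\dagger|^2\bigr)\,dt$$
subject to (1), a prescribed final state and $u\in U_{\rm ad}$. Assume that $u^*$ is an $L^2$-interior point of $U_{\rm ad}$, and that (H1), (H2) and non-degeneracy hold on some $[a,b]$. Then there is a unique solution $z$ on $[0,b)$ of
$$z_t+z_{xx}+y^*z_x=2\ell_1(y^*-y^\dagger),\qquad z(t,0)=z(t,1)=0,$$
such that

$$2\ell_2\bigl(u^*(t)-u^\dagger(t)\bigr)=\int_0^1z(t,x)\,dx\quad\text{a.e. in }(0,b). \tag{22}$$

Thus the multiplier of the cost can be taken equal to one on $(0,b)$.

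To prove this, fix $s<b$ close to $b$. Perturb $u^*$ by $\epsilon v$ on $(0,s)$, and return to $y^*$ on $[s,b]$ by Theorem 1. This is possible because, by analyticity, non-degeneracy on $[a,b]$ implies non-degeneracy on $[s,b]$. The return changes the cost by at most $C\|Y(s)\|$. Let $d$ solve (2) with $d(0)=0$. Optimality and (5), for both signs of $\epsilon$, give
$$\Bigl|\int_0^s\bigl(2\ell_1\langle y^*-y^\dagger,d\rangle+2\ell_2(u^*-u^\dagger)v\bigr)\,dt\Bigr|\le C\|d(s)\|.$$
So the integral equals $\langle\psi,d(s)\rangle$ for some $\psi\in H$. Taking $z(s)=\psi$ and integrating by parts yields (22) on $(0,s)$. Since $\mathcal N_s=\{0\}$, this $z$ is unique, and the solutions for different $s$ agree.

## 7 Conclusions

Along trajectories with a time-analytic force and nonzero final mass, the non-degeneracy condition of [18] characterizes both null controllability of the linearization and local exact controllability with linear cost. Without external force, it holds for every piecewise constant reference control, apart from the uncontrolled antisymmetric solutions. It also holds for generic amplitudes in the analytic families of Theorem 4.

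We do not treat reference forces that are analytic on no subinterval. The correcting controls are bounded and measurable, but need not be piecewise constant. For nonzero antisymmetric trajectories, our negative result for the nonlinear equation concerns linear cost only.
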